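Claude

*Autonomous unpublished manuscript*

Research Article

# Accelerated Inverse-Free Method for Absolute Value Equations That Are Uniquely Solvable for Every Right-Hand Side

**Abstract.** Suppose that \(Ax-|x|=b\), with \(A\in\mathbb R^{n\times n}\), has exactly one solution for every \(b\). Let \(c=\max\|(A-D)^{-1}\|_\infty\), taken over diagonal \(D\) with \(|D|\le I\), and let \(\kappa=(\|A\|_\infty+1)c\). We give an explicit iteration that solves no linear system and does not need to know \(c\). In exact arithmetic, it reduces the maximum norm of the residual by a factor \(\varepsilon\) with \(O(\kappa\sqrt{1+c}\,\Lambda\ln(\Lambda/\varepsilon))\) products by \(A\), \(|A|\) and their transposes, where \(\Lambda=\ln(128n(1+c))\). No symmetry, monotonicity or contraction is assumed. For bounded \(c\), the bound is optimal up to logarithms among methods built from such products and index-independent componentwise operations. As a consequence, every P-matrix linear complementarity problem can be solved to a prescribed accuracy in work nearly linear in the number of nonzero entries, with exponent \(3/2\) on its maximum-norm condition number.

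## 1. Introduction

The subject of this paper is the absolute value equation (AVE)

\[
Ax-|x|=b, \tag{1}
\]

in which \(A\in\mathbb R^{n\times n}\) and \(b\in\mathbb R^n\) are given and the absolute value is taken componentwise. Its close relatives are the general AVE \(Ax-B|x|=b\) [1] and the linear complementarity problem (LCP); see [2] for a survey.

The most familiar iterations for (1) solve a linear system at each step. With \(D(x)=\operatorname{diag}(\operatorname{sign}(x))\), the generalized Newton method [3] is

\[
x^{(k+1)}=\bigl(A-D(x^{(k)})\bigr)^{-1}b. \tag{2}
\]

The SOR-like method of Ke and Ma [4], which becomes the Picard method for \(\omega=1\), keeps the matrix fixed:

\[
\begin{aligned}
x^{(k+1)}&=(1-\omega)x^{(k)}+\omega A^{-1}(y^{(k)}+b),\\
y^{(k+1)}&=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|.
\end{aligned} \tag{3}
\]

Li and Wu [5] pointed out that these solves are expensive when \(A\) is ill-conditioned. They split \(A=D_A-L_A-U_A\) into its diagonal and strictly triangular parts and applied pointwise SOR to a two-by-two block form of (1). This gives the modified SOR-like method

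\[
\begin{aligned}
(D_A-\omega L_A)x^{(k+1)}&=\bigl((1-\omega)D_A+\omega U_A\bigr)x^{(k)}+\omega(y^{(k)}+b),\\
y^{(k+1)}&=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|,
\end{aligned} \tag{4}
\]

which converges under a norm condition on the splitting. Other inverse-free methods assume \(\|A^{-1}\|_2\le1\) [6] or monotonicity [7].

Many well-posed equations satisfy none of these hypotheses. The AVE (1) has exactly one solution for every \(b\) if and only if \(A-D\) is nonsingular for every diagonal \(D\) with \(|D|\le I\) [1, 8]. Its conditioning is then measured, in the manner of Zamani and Hladík [9], by

\[
c=\max_{|D|\le I}\|(A-D)^{-1}\|_\infty,\qquad \kappa=(\|A\|_\infty+1)c. \tag{5}
\]

This leads to the question behind [5]: can the inverse be avoided on this whole class, and what does ill-conditioning then cost?

Convergence by itself can be obtained from methods for P-matrix complementarity problems, such as descent on the Fischer–Burmeister merit function [10] or projection methods [11]. For gradient descent, the standard Polyak–Łojasiewicz argument gives a number of steps quadratic in the Euclidean analogue of \(\kappa\). The merit function is not convex, and the Polyak–Łojasiewicz inequality alone does not permit acceleration [12]. Interior point methods also apply [13], but they solve a linear system at each step and their iteration bounds grow with a power of \(n\). To our knowledge, no inverse-free method was known to have, on the whole class, a bound that is subquadratic in a condition number and nearly independent of \(n\).

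In this paper, we construct such a method. Assuming only unique solvability for every \(b\), it needs

\[
O\bigl(\kappa\sqrt{1+c}\,\bigr) \tag{6}
\]

matrix-vector products, apart from logarithmic factors in \(n\), \(1+c\) and the accuracy (Theorem 1). This quantity is always \(O(\kappa^{3/2})\). When \(c\) is bounded, it is linear in \(\kappa\), however ill-conditioned \(A\) may be. A Euclidean variant has the same linear behaviour (Theorem 2). The exponent \(3/2\) extends to general AVEs with all \(A-BD\) nonsingular and to P-matrix LCPs (Corollary 1). For the product methods defined in Example 1, order \(\kappa\) products are necessary. Whether the factor \(\sqrt{1+c}\) is necessary remains open.

The main idea is to replace the Newton equation by linear inequalities. They require each residual component to move toward zero, whatever the absolute value does, and they allow it to overshoot zero by a limited amount. This convex problem is always feasible, so acceleration can be applied to it. The allowance for overshoot is what permits long steps.

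Several ingredients come from earlier work. Feasibility rests on a theorem of Rohn [1]. Successive linear programs for the AVE were used by Mangasarian [14], and exponential potentials are standard for linear inequalities [15]. Our inner iteration combines Sherman's regularizer [16] with the extrapolation of Chambolle and Pock [17]. Related explicit schemes and square-root rates for convex games appear in [18, 19]. We prove the weighted estimate that we need in full.

Throughout, \(\|\cdot\|\) is the maximum norm or its induced matrix norm, \(\|\cdot\|_2\) is the Euclidean norm, and \(\mathbf 1\) is a vector of ones. We write \(v_\pm=\max(\pm v,0)\) and \(u\circ v\) for the componentwise product. Inequalities and absolute values are componentwise, as are squares, quotients and exponentials of vectors. Operation counts refer to exact real arithmetic in which \(\exp\), \(\ln\) and square roots have unit cost.

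Section 2 presents the method and its convergence theory. Section 3 analyses two examples, and Section 4 concludes.

## 2. One-Sided Relaxation Method

We work with a slightly larger class of equations, which is needed for Corollary 1. Let \(F:\mathbb R^n\to\mathbb R^n\) satisfy

\[
|F(x+d)-F(x)-Ad|\le E|d|\qquad\text{for all }x,d\in\mathbb R^n, \tag{7}
\]

where \(E\ge0\) is a known matrix. Assume that every matrix in \(\mathcal J=\{J:|J-A|\le E\}\) is nonsingular. For the AVE (1), take \(F(x)=Ax-|x|-b\) and \(E=I\). Denote

\[
c=\max_{J\in\mathcal J}\|J^{-1}\|,\quad L=\|A\|+\|E\|,\quad \kappa=Lc,\quad \nu=1+\|E\|c,\quad \Lambda=\ln(128n\nu). \tag{8}
\]

This agrees with (5). Since \(\|A\|c\ge1\), we have \(1\le\nu\le\kappa\).

Let \(r=F(x)\), and let \(S\) be diagonal with \(S_{ii}=1\) if \(r_i\ge0\) and \(S_{ii}=-1\) otherwise. Write a correction of \(x\) as \(h'-h''\), where \(h=(h',h'')\ge0\). Because \(|h'-h''|\le h'+h''\), condition (7) gives the two-by-two block inequality

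\[
\begin{pmatrix}SF(x+h'-h'')\\-SF(x+h'-h'')\end{pmatrix}
\le\begin{pmatrix}|r|\\-|r|\end{pmatrix}+C_Sh,
\qquad
C_S=\begin{pmatrix}E+SA&E-SA\\E-SA&E+SA\end{pmatrix}. \tag{9}
\]

The first block controls progress and the second controls overshoot. Put

\[
N=\frac1{2L}\begin{pmatrix}|A|+E&|A|+E\\|A|+E&|A|+E\end{pmatrix}. \tag{10}
\]

Then \(|C_S|\le2LN\) and \(N\mathbf 1\le\mathbf 1\). Since \(A\) is nonsingular, \(N\) has no zero column.

**The inner iteration.** This iteration treats a system \(Gh\le l\), \(h\in[0,1]^{2n}\), with a vector of row weights \(w>0\). Given \(\rho>0\) and a positive integer \(T\), set \(\beta=8\rho^2/T^2\), \(h_0=p_0=s_0=0\) and \(a_0=-l/T\). For \(t=1,\dots,T\), perform the *sweep*

\[
\begin{aligned}
y_t&=w\circ\exp\bigl(s_{t-1}+a_{t-1}-\beta Nh_{t-1}^2\bigr),\qquad m_t=N^\top y_t,\\
h_t&=\operatorname{clip}\left(\frac{p_{t-1}-G^\top y_t/(2\beta T)}{m_t}\right),\\
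p_t&=m_t\circ h_t,\qquad a_t=(Gh_t-l)/T,\qquad s_t=s_{t-1}+a_t.
\end{aligned} \tag{11}
\]

Here clip projects each component onto \([0,1]\). The output is \(\bar h=(\bar h',\bar h'')=T^{-1}\sum_{t=1}^Th_t\).

**The one-sided relaxation method.** Define \(\Phi(v)=\sum_i\exp|v_i|\). Choose \(x^{(0)}\) with \(F(x^{(0)})\ne0\), and set \(\mu_0=\|F(x^{(0)})\|\) and \(\hat c=1/\|A\|\). For \(k=0,1,\dots\), carry out the following steps.

*Step 1.* Let \(r=F(x^{(k)})\), form \(S\), and set

\[
\gamma=\frac1{1+2\|E\|\hat c},\quad H=\frac{32n}{\gamma},\quad \tau=\frac{\gamma}{2\ln H},\quad \rho=2L\gamma\hat c,\quad T=\left\lceil\frac{16\rho}{\sqrt\gamma}\right\rceil. \tag{12}
\]

*Step 2.* Run (11) with

\[
G=\gamma\hat c\,C_S,\qquad l=\begin{pmatrix}-\gamma\mathbf 1\\ \mathbf 1\end{pmatrix},\qquad w=\begin{pmatrix}\exp(|r|/\mu_k)\\ 8\cdot\mathbf 1\end{pmatrix}, \tag{13}
\]

and form the trial values

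\[
\tilde x=x^{(k)}+\mu_k\gamma\hat c\,(\bar h'-\bar h''),\qquad \tilde\mu=\frac{\mu_k}{1+\tau}. \tag{14}
\]

*Step 3.* If \(\Phi(F(\tilde x)/\tilde\mu)\le H\), accept \(x^{(k+1)}=\tilde x\) and \(\mu_{k+1}=\tilde\mu\). Otherwise reject the trial, double \(\hat c\), and return to Step 1.

For the AVE (1), a sweep costs one product with each of \(A\), \(A^\top\), \(|A|\) and \(|A|^\top\), together with \(O(n)\) scalar operations.

The analysis uses two lemmas. The first is known, and its short proof is included for convenience.

**Lemma 1** (see [1, 9]). *Let (7) hold and let every matrix in \(\mathcal J\) be nonsingular.*

*(a) For all \(x,x'\), there is \(J\in\mathcal J\) with \(F(x)-F(x')=J(x-x')\).*

*(b) For every diagonal \(S\) with diagonal entries \(\pm1\) and every \(v\), the equation \(SAd+E|d|=-v\) has a solution, and \(d=-J^{-1}Sv\) for some \(J\in\mathcal J\).*

*Proof.* Let \(d=x-x'\). By (7), \(F(x)-F(x')-Ad=\Theta E|d|\) for a diagonal \(\Theta\) with \(|\Theta|\le I\). Thus (a) holds with \(J=A+\Theta ED(d)\).

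For (b), consider \(Ad+tSE|d|=-Sv\) with \(0\le t\le1\). Every solution satisfies \(d=-J^{-1}Sv\) with \(J=A+tSED(d)\in\mathcal J\), so \(\|d\|\le c\|v\|\). On a larger ball, the Brouwer degree is \(\pm1\) at \(t=0\), and hence also at \(t=1\). ∎

**Lemma 2.** *Suppose that \(|G|\le\rho N\), \(\|l\|\le\rho\) and \(T\ge16\rho\). If \(Gh^*\le l\) for some \(h^*\in[0,1]^{2n}\), then for every \(w>0\) the output of (11) satisfies*

\[
\langle w,\exp(G\bar h-l)\rangle\le\exp\left(\frac{16\rho^2}{T^2}\right)\langle w,\mathbf 1\rangle. \tag{15}
\]

*Proof.* Put \(\theta=\rho/T\le1/16\). Then \(\beta=8\theta^2\le1/32\) and \(2\beta\le\theta\). For \(t\ge0\), define

\[
z_t=w\circ\exp(s_t-\beta Nh_t^2),\qquad V_t=\langle\mathbf 1,z_t\rangle+2\beta\langle p_t,h_t-h^*\rangle.
\]

We shall show that \(V_T\le V_0=\langle w,\mathbf 1\rangle\). Set \(q_0=0\) and, for \(t\ge1\),

\[
u_t=h_t-h_{t-1},\qquad q_t=\langle m_t,u_t^2\rangle,\qquad \delta_t=a_t-a_{t-1}-\beta N(h_t^2-h_{t-1}^2).
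\]

By (11),

\[
z_{t-1}=y_t\circ\exp(-a_{t-1}),\qquad z_t=y_t\circ\exp(\delta_t). \tag{16}
\]

Since \(0\le h_t\le\mathbf 1\) and \(a_t-a_{t-1}=Gu_t/T\), we have

\[
\|a_t\|\le2\theta\le\tfrac18,\qquad |\delta_t|\le(\theta+2\beta)N|u_t|\le2\theta N|u_t|\le\tfrac18\mathbf 1. \tag{17}
\]

The Cauchy–Schwarz inequality and \(N\mathbf 1\le\mathbf 1\) give \((N|u_t|)^2\le Nu_t^2\). Therefore

\[
\langle y_t,(N|u_t|)^2\rangle\le q_t,\qquad \langle y_t,\delta_t^2\rangle\le4\theta^2q_t=\tfrac12\beta q_t. \tag{18}
\]

For real \(|\xi|\le1/8\), Taylor's formula gives \(1+\xi+0.4\xi^2\le e^\xi\le1+\xi+0.6\xi^2\). Using (16)–(18) and \(h_t^2-h_{t-1}^2=2h_{t-1}\circ u_t+u_t^2\), we obtain

\[
\begin{aligned}
\langle\mathbf 1,z_t-z_{t-1}\rangle
&\le\langle y_t,\delta_t+a_{t-1}\rangle+0.6\langle y_t,\delta_t^2\rangle-0.4\langle y_t,a_{t-1}^2\rangle\\
&\le\langle y_t,a_t\rangle-2\beta\langle m_t\circ h_{t-1},u_t\rangle-0.7\beta q_t-0.4\langle y_t,a_{t-1}^2\rangle.
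\end{aligned} \tag{19}
\]

The vector \(h_t\) minimizes

\[
T^{-1}\langle G^\top y_t,h\rangle+\beta\langle m_t,h^2\rangle-2\beta\langle p_{t-1},h\rangle
\]

over \([0,1]^{2n}\). Its optimality condition and the inequality \(Gh^*\le l\) imply

\[
\langle y_t,a_t\rangle\le T^{-1}\langle G^\top y_t,h_t-h^*\rangle\le-2\beta\langle p_t-p_{t-1},h_t-h^*\rangle. \tag{20}
\]

We also have the identity

\[
V_t-V_{t-1}=\langle\mathbf 1,z_t-z_{t-1}\rangle+2\beta\langle p_t-p_{t-1},h_t-h^*\rangle+2\beta\langle p_{t-1},u_t\rangle.
\]

Inserting (19) and (20) gives

\[
V_t-V_{t-1}\le X_t-0.7\beta q_t-0.4\langle y_t,a_{t-1}^2\rangle,
\qquad X_t=2\beta\langle p_{t-1}-m_t\circ h_{t-1},u_t\rangle. \tag{21}
\]

Here \(X_1=0\). For \(t\ge2\), let

\[
\eta=y_{t-1}/y_t-\mathbf 1=\exp(-a_{t-1}-\delta_{t-1})-\mathbf 1.
\]

The exponent has norm at most \(1/4\). Hence \(\eta^2\le4(a_{t-1}^2+\delta_{t-1}^2)\) and \(y_t\le e^{1/4}y_{t-1}\). With (18) and \(8\beta\le1/4\), this yields

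\[
\begin{aligned}
X_t&=2\beta\langle y_t\circ\eta,N(h_{t-1}\circ u_t)\rangle\\
&\le0.5\beta\langle y_t,(N|u_t|)^2\rangle+2\beta\langle y_t,\eta^2\rangle\\
&\le0.5\beta q_t+0.25\langle y_t,a_{t-1}^2\rangle+0.2\beta q_{t-1}.
\end{aligned} \tag{22}
\]

By (21) and (22), \(V_t-V_{t-1}\le0.2\beta(q_{t-1}-q_t)\) for all \(t\ge1\). Summation gives \(V_T\le V_0\).

Finally, \(h_T\circ(h_T-h^*)\ge-\frac14\mathbf 1\) and \(\langle\mathbf 1,m_T\rangle\le\langle\mathbf 1,y_T\rangle\le e^{1/8}\langle\mathbf 1,z_T\rangle\). Thus

\[
V_T\ge(1-0.6\beta)\langle\mathbf 1,z_T\rangle\ge e^{-\beta}\langle\mathbf 1,z_T\rangle\ge e^{-2\beta}\langle w,\exp(s_T)\rangle.
\]

Since \(s_T=G\bar h-l\) and \(2\beta=16\rho^2/T^2\), inequality (15) follows. ∎

The main result can now be stated.

**Theorem 1.** *Let \(F\) satisfy (7), let every matrix in \(\mathcal J\) be nonsingular, and use the notation (8). Then \(F\) has a unique zero \(x^*\), and the one-sided relaxation method satisfies*

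\[
\frac{\|x^{(k)}-x^*\|}{c}\le\|F(x^{(k)})\|\le\Lambda\exp\left(-\frac{k}{9\nu\Lambda}\right)\|F(x^{(0)})\|,\qquad k=0,1,\dots. \tag{23}
\]

*Each trial uses one new evaluation of \(F\) and at most \(65\kappa/\sqrt\nu\) sweeps. At most \(\lceil\log_2\kappa\rceil\) trials are rejected, and together they use at most \(66\kappa\) sweeps. Consequently, for \(0<\varepsilon<1\), the method reaches \(\|F(x^{(k)})\|\le\varepsilon\|F(x^{(0)})\|\) within*

\[
O\bigl(\kappa\sqrt\nu\,\Lambda\ln(\Lambda/\varepsilon)\bigr) \tag{24}
\]

*sweeps, with an absolute implied constant. In particular, this holds with \(\nu=1+c\) for every AVE (1) that is uniquely solvable for all \(b\).*

*Proof.* At the start of every trial,

\[
\Phi(F(x^{(k)})/\mu_k)\le H. \tag{25}
\]

Indeed, the left side is initially at most \(en\), Step 3 enforces (25) at each acceptance, and \(H\) never decreases.

We claim that a trial with \(\hat c\ge c\) is accepted. By Lemma 1(b), there is \(d\) with \(SAd+E|d|=-\mathbf 1\) and \(\|d\|\le c\le\hat c\). Then \(h^*=(d_+,d_-)/\hat c\) lies in \([0,1]^{2n}\), and the definition of \(\gamma\) gives

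\[
Gh^*=\gamma\begin{pmatrix}E|d|+SAd\\E|d|-SAd\end{pmatrix}
=\gamma\begin{pmatrix}-\mathbf 1\\ \mathbf 1+2E|d|\end{pmatrix}\le l. \tag{26}
\]

Moreover, \(|G|\le\rho N\) and \(T\ge16\rho\). Since \(\|A\|\hat c\ge1\), we also have \(\rho\ge1=\|l\|\). Lemma 2 therefore applies, and \(16\rho^2/T^2\le\gamma/16\).

Write \(\tilde r=F(\tilde x)\) and \(G\bar h-l=(g',g'')\). Inequality (9), with \(h=\mu_k\gamma\hat c\,\bar h\), gives

\[
\frac{S\tilde r}{\mu_k}\le\frac{|r|}{\mu_k}-\gamma\mathbf 1+g',\qquad -\frac{S\tilde r}{\mu_k}\le\mathbf 1+g''.
\]

Use \(e^{|\xi|}\le e^\xi+e^{-\xi}\) and \(e^{1+\gamma}<8\), followed by (15), (25) and \(8n=\gamma H/4\). The result is

\[
\Phi(\tilde r/\mu_k)\le e^{-\gamma}\langle w,\exp(G\bar h-l)\rangle
\le e^{-15\gamma/16}(H+8n)\le e^{-\gamma/2}H. \tag{27}
\]

In particular, each term of \(\Phi(\tilde r/\mu_k)\) is at most \(H\). Replacing \(\mu_k\) by \(\tilde\mu\) raises each term to the power \(1+\tau\), and so multiplies it by at most \(H^\tau=e^{\gamma/2}\). Hence \(\Phi(\tilde r/\tilde\mu)\le H\), which proves the claim.

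Initially \(\hat c=1/\|A\|\le c\), and by the claim \(\hat c\) is doubled only when \(\hat c<c\). Thus \(\hat c\le2c\) throughout, and there are at most \(\lceil\log_2\kappa\rceil\) rejections. It follows that

\[
\gamma\ge\frac1{4\nu},\qquad \ln H\le\Lambda,\qquad \tau\ge\frac1{8\nu\Lambda},\qquad \ln(1+\tau)\ge\frac1{9\nu\Lambda}.
\]

By (25), \(\|F(x^{(k)})\|\le\Lambda\mu_k\), which gives the second inequality in (23). Lemma 1(a) implies \(\|x-x'\|\le c\|F(x)-F(x')\|\) for all \(x,x'\). The iterates therefore form a Cauchy sequence. Since \(F\) is continuous by (7), their limit is a zero of \(F\). The same estimate gives uniqueness and the first inequality in (23).

It remains to count sweeps. The quantity \(\hat c\sqrt\gamma\) increases with \(\hat c\), so

\[
T\le1+32L\hat c\sqrt\gamma\le1+\frac{64\kappa}{\sqrt{1+4\|E\|c}}\le\frac{65\kappa}{\sqrt\nu}.
\]

Also \(T\le33L\hat c\), and the values of \(\hat c\) in rejected trials sum to less than \(2c\). These trials thus use at most \(66\kappa\) sweeps. By (23), \(\lceil9\nu\Lambda\ln(\Lambda/\varepsilon)\rceil\) accepted trials suffice, and (24) follows. ∎

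The block inequality (9) also yields a method in the Euclidean norm. Consider the AVE (1), so that \(E=I\), and let \(L_2\ge\|A\|_2+1\) be known. Start with \(\hat c=1/L_2\). At a point \(x\) with residual \(r\), set \(\gamma=1/(1+4\hat c^2)\) and consider

\[
f(h)=\left\|\left[\begin{pmatrix}|r|\\-|r|\end{pmatrix}+C_Sh\right]_+\right\|_2^2,
\qquad \Omega=\{h\ge0:\|h\|_2\le\gamma\hat c\|r\|_2\}. \tag{28}
\]

Apply \(T=\lceil6L_2\hat c\sqrt\gamma\rceil\) steps of the accelerated projected gradient method FISTA [20] to \(f\) on \(\Omega\), starting from \(0\) with step size \(1/(8L_2^2)\). Projection onto \(\Omega\) consists of taking the positive part and rescaling if necessary. Accept \(\tilde x=x+h_T'-h_T''\) if \(\|F(\tilde x)\|_2^2\le(1-\gamma/2)\|r\|_2^2\). Otherwise double \(\hat c\) and repeat.

**Theorem 2.** *Let the AVE (1) be uniquely solvable for every \(b\). Denote*

\[
c_2=\max_{|D|\le I}\|(A-D)^{-1}\|_2,\qquad \kappa_2=L_2c_2.
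\]

*For \(0<\varepsilon<1\), the Euclidean variant reduces \(\|F(x)\|_2\) by the factor \(\varepsilon\) with*

\[
O\bigl(\kappa_2(1+c_2)\ln(2/\varepsilon)\bigr) \tag{29}
\]

*products by \(A\) and \(A^\top\).*

*Proof.* By (9), \(\|F(x+h'-h'')\|_2^2\le f(h)\) for \(h\ge0\). Suppose that \(\hat c\ge c_2\). Lemma 1(b) gives \(d\) with \(SAd+|d|=-|r|\) and \(\|d\|_2\le\hat c\|r\|_2\). The point \(h^*=\gamma(d_+,d_-)\) belongs to \(\Omega\). At this point, the first block inside the brackets in (28) equals \((1-\gamma)|r|\), and the second is at most \(2\gamma|d|\). Hence

\[
\min_\Omega f\le\bigl((1-\gamma)^2+4\gamma^2\hat c^2\bigr)\|r\|_2^2=(1-\gamma)\|r\|_2^2.
\]

For a convex function with a \(K\)-Lipschitz gradient, \(T\) steps of FISTA with step size \(1/K\) leave an objective error at most \(2KR^2/(T+1)^2\), where \(R\) is the distance from the starting point to a minimizer [20, Theorem 4.4]. Since \(\|C_S\|_2\le2L_2\), we may take \(K=8L_2^2\), and \(R\le\gamma\hat c\|r\|_2\). The error is at most \(\frac49\gamma\|r\|_2^2\), so the trial is accepted.

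It follows that \(\hat c\le2c_2\) throughout. Therefore \(O((1+c_2)^2\ln(2/\varepsilon))\) accepted trials suffice. Because \(\hat c\sqrt\gamma\) increases with \(\hat c\) and \(\kappa_2\ge1+c_2\), each trial costs \(O(\kappa_2/(1+c_2))\) products. The rejected trials cost \(O(\kappa_2)\) in total, by the geometric sum used in Theorem 1. ∎

Theorem 2 can be compared directly with the bound of order \(\kappa_2^2\) for gradient descent. Its order is never larger, and it is smaller by a factor of order \(L_2\) when \(c_2\ge1\). Theorem 1 has the better exponent, but it uses a different norm. Since \(\kappa\) and \(\kappa_2\) may differ by a factor depending on \(n\), the two theorems complement each other.

If \(\|A^{-1}\|<1\), then \(\nu\le1/(1-\|A^{-1}\|)\). Up to logarithms, (23) thus extends the usual iteration bound of the Picard method to equations for which that method is not a contraction. On special classes, such as contractive or symmetric positive definite problems, specialized methods can have a lower total cost than (24).

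Applying Theorem 1 to two-by-two block reformulations gives the following result.

**Corollary 1.** *Let \(0<\varepsilon<1\), and consider either of the following problems.*

*(a) The general AVE \(Ax-B|x|=b\), where \(A-BD\) is nonsingular for all diagonal \(D\) with \(|D|\le I\). Denote*

\[
\sigma=\|A\|+\|B\|,\qquad \kappa_*=\sigma\max_{|D|\le I}\|(A-BD)^{-1}\|.
\]

*(b) The LCP \(\min(x,Mx-b)=0\), where \(M\) is a P-matrix. Denote*

\[
\sigma=1+\|M\|,\qquad \kappa_*=\sigma\max_{0\le D\le I}\|(I-D+DM)^{-1}\|.
\]

*Let \(Z\) be \(n\) plus the number of nonzero entries of the given matrices, and let \(\Lambda_*=\ln(128n\kappa_*)\). Without knowledge of \(\kappa_*\), a point whose residual has norm at most \(\varepsilon\|b\|\) can be computed in*

\[
O\bigl(Z\,\kappa_*^{3/2}\Lambda_*\ln(\Lambda_*/\varepsilon)\bigr) \tag{30}
\]

*operations.*

*Proof.* Taking \(D=0\) shows that \(\kappa_*\ge1\). In case (b), \(\kappa_*\) is finite because \(M\) is a P-matrix [21]. In case (a), use

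\[
F(x,y)=\begin{pmatrix}(Ax-By-b)/\sigma\\ y-|x|\end{pmatrix},\qquad
\mathcal J=\left\{\begin{pmatrix}A/\sigma&-B/\sigma\\-D&I\end{pmatrix}:|D|\le I\right\}.
\]

In case (b), use

\[
F(x,y)=\begin{pmatrix}x/\sigma-y_+\\ y+((M-I)x-b)/\sigma\end{pmatrix},\qquad
\mathcal J=\left\{\begin{pmatrix}I/\sigma&-D\\(M-I)/\sigma&I\end{pmatrix}:0\le D\le I\right\}.
\]

In both cases \(\mathcal J\) is an interval matrix, (7) holds with its midpoint and radius, and \(L\le3\).

Let \(J\in\mathcal J\) and \(J(u,v)=(f,g)\), with \(\|f\|,\|g\|\le1\). Eliminating \(v\) gives, respectively,

\[
(A-BD)u=\sigma f+Bg,\qquad (I-D+DM)u=\sigma(f+Dg).
\]

Thus \(\|u\|\le2\kappa_*\) and \(\|v\|\le1+\|u\|\le3\kappa_*\). Consequently \(\nu\le\kappa\le9\kappa_*\) for the block equation.

Finally, \(\|F(0,0)\|=\|b\|/\sigma\), and the residual of the original problem has norm at most \(2\sigma\|F(x,y)\|\). In case (b), this follows from \(\min(x,Mx-b)=x-(x-Mx+b)_+\). Apply Theorem 1 from \((0,0)\) with tolerance \(\varepsilon/2\). Each sweep costs \(O(Z)\) operations. ∎

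The maximum in (b) is the error bound constant of Chen and Xiang [21]. Every upper bound for this constant, such as the one for B-matrices in [22], therefore gives a complexity bound for the corresponding LCP.

## 3. Examples

Two examples are analysed exactly in this section; no floating-point experiments are reported. The first gives a lower bound. The second shows that Theorem 1 covers equations on which (3) and (4) are unstable for every relaxation parameter.

**Example 1.** A *product method* starts with the stored vector \(b\), returns a stored vector, and may create new vectors in two ways:

1. It may multiply a stored vector by \(A\), \(A^\top\), \(|A|\) or \(|A|^\top\).
2. It may form the vector with components \(\varphi(v_i^1,\dots,v_i^j)\) from stored vectors \(v^1,\dots,v^j\). The function \(\varphi\) may depend arbitrarily on the data, but not on the index \(i\).

When started from zero, unpreconditioned Krylov methods and both methods of Section 2 belong to this class. Methods that use triangular solves do not.

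Let \(a\ge1\), \(0<\delta\le1\) and \(0<\varepsilon<1/5\). Put \(q=a/(a+\delta)\), let \(K\) be the least integer with \(q^K\le\varepsilon\), and set \(m=2K\) and \(n=2m\). With the cyclic shift \((\Pi x)_i=x_{i-1}\), take

\[
A=(1+\delta+a)I-a\Pi,\qquad b=(\underbrace{1,\dots,1}_{m},\underbrace{0,\dots,0}_{m})^\top. \tag{31}
\]

Every \(A-D\) is diagonally dominant with margin at least \(\delta\), and \((A-I)\mathbf 1=\delta\mathbf 1\). Hence \(c=1/\delta\) and \(\kappa\le5a/\delta\). The solution is the nonnegative vector \(x^*=(A-I)^{-1}b\), and

\[
x^*_{m+i}=\frac{q^i}{\delta(1+q^m)},\qquad 0\le i\le m.
\]

Suppose that a product method uses \(k\) products and returns \(x\) with \(\|F(x)\|\le\varepsilon\|b\|\). Then \(\|x-x^*\|\le\varepsilon/\delta\).

If \(k<K\), induction on the products shows that every stored vector is constant on the indices \(m+k+1,\dots,2m-k\). Comparing \(x^*\) at the two ends of this range gives \(q^{k+1}-q^{m-k}\le4\varepsilon\), and hence \(q^{k+1}\le5\varepsilon\). The last inequality also holds if \(k\ge K\). Since \(\ln(1/q)\le\delta/a\), we obtain

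\[
k+1\ge\frac{\kappa}{5}\ln\frac1{5\varepsilon}. \tag{32}
\]

Here \(n=O(\kappa\ln(1/\varepsilon))\). Within the class of product methods, (24) is therefore optimal up to the factor \(\sqrt{1+c}\) and logarithms. For fixed \(\delta\) and \(a\to\infty\), the matrix \(A\) becomes arbitrarily ill-conditioned and only the logarithms remain.

**Example 2.** Let \(\Pi\) be the cyclic shift of order three. For \(t\ge1\), take

\[
A=\begin{pmatrix}A_1&0\\0&A_2\end{pmatrix},\qquad A_1=\frac{21I+4\Pi}{20},\qquad A_2=t\begin{pmatrix}2&4\\4&2\end{pmatrix},\qquad b=(A-I)\mathbf 1. \tag{33}
\]

We have \(20(A_1-D)=\operatorname{diag}(d_1,d_2,d_3)+4\Pi\) with all \(d_i\ge1\). With \(p=d_1d_2d_3\), this matrix has determinant \(p+64\), and its adjugate has norm at most \(5p+16\). Thus \(\|(A_1-D)^{-1}\|\le100\). After its rows are exchanged, \(A_2-D\) is diagonally dominant with margin at least one.

So \(c\le100\) for every \(t\), and \(x^*=\mathbf 1\) is the unique solution. By Theorem 1, \(O(t\ln(2/\varepsilon))\) sweeps suffice from any starting point.

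Near \((x,y)=(\mathbf 1,\mathbf 1)\), the iterations (3) and (4) are affine. Each eigenvalue \(\lambda\) of \(A_1^{-1}\) gives two eigenvalues \(\zeta_1,\zeta_2\) of the iteration matrix of (3), with

\[
\zeta_1+\zeta_2=2(1-\omega)+\omega^2\lambda,\qquad \zeta_1\zeta_2=(1-\omega)^2.
\]

If both have modulus at most one, then \(\operatorname{Re}(\zeta_1+\zeta_2)\le1+|\zeta_1\zeta_2|\), which is equivalent to \(\operatorname{Re}\lambda\le1\). However, the eigenvalue \(\lambda=20/(19+2\sqrt3\,i)\) has real part \(380/373>1\).

On the second block, (4) is SOR for a matrix of order four with positive diagonal and determinant

\[
\det(A_2-I)=(2t-1)^2-16t^2<0.
\]

Its iteration matrix \(M_\omega\) therefore satisfies \(\det(I-M_\omega)<0\) and has a real eigenvalue greater than one. Hence, for every \(\omega>0\), the solution is an unstable fixed point of both the SOR-like and the modified SOR-like methods.

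## 4. Conclusions

Unique solvability for every right-hand side is enough for an accelerated inverse-free solution of the AVE. Apart from logarithms, the one-sided relaxation method needs \(O(\kappa\sqrt{1+c})\) products. This is optimal among product methods when \(c\) is bounded, and it gives the exponent \(3/2\) in the maximum-norm condition number for all P-matrix LCPs.

It remains open whether the factor \(\sqrt{1+c}\) can be removed. The constants in (12) were chosen for a short proof, and the practical speed and rounding behaviour of the method have not been studied.
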